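# The sharp variation exponent for viscosity regularization, infinite families of fixed point constraints and series of sectorial operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a contraction with constant $q\in(0,1)$ on a real Hilbert space, and let $\{S_n\}$ be decreasing closed convex sets with a common point. We prove that the fixed points of $P_{S_n}f$ have finite $p$-variation for $p=\pi/\arccos q$, with an explicit dimension-free bound. Conversely, every nonnegative sequence in $\ell^p$ occurs as their sequence of step lengths. The same exponent is optimal for the regularization path, and for an explicit iteration, associated with a consistent system formed by a monotone equilibrium problem and countably many nonself strict pseudocontractions with suitably summable weights. It also gives a sharp quantitative form of the monotone convergence theorem for series of closed sectorial forms with vertex zero and a common angle, and extends that theorem to a class of nonlinear terms. As an application, we determine the optimal exponent in the quasi-orthogonality of nested Galerkin approximations, both for strongly monotone Lipschitz equations and for uniformly inf-sup stable linear ones.

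**MSC:** 47H05; 47H09; 47J20; 65J15

**Keywords:** regularization; viscosity approximation; common fixed points; $p$-variation; sectorial forms; quasi-orthogonality

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. For a bifunction $G:C\times C\to\mathbb R$, put
$$\mathrm{EP}(G)=\{u\in C: G(u,v)\ge0\ \ \forall v\in C\}.$$

**Assumption A** For all $u,v\in C$, we have $G(u,u)=0$ and $G(u,v)+G(v,u)\le0$. Moreover, $G(u,\cdot)$ is convex and lower semicontinuous, and $G(\cdot,v)$ is upper semicontinuous on segments.

Under this assumption, each $x\in H$ determines a unique $T_0x\in C$ with $G(T_0x,v)+\langle T_0x-x,v-T_0x\rangle\ge0$ for all $v\in C$. The mapping $T_0$ is firmly nonexpansive, and its fixed point set $F(T_0)$ equals $\mathrm{EP}(G)$ [1].

For $i\ge1$, let $T_i:C\to H$ be $\lambda_i$-strictly pseudocontractive, $0\le\lambda_i<1$. Equivalently, $A_i=I-T_i$ satisfies
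$$\langle A_ix-A_iy,x-y\rangle\ge\tfrac{1-\lambda_i}{2}\|A_ix-A_iy\|^2,\quad x,y\in C.\tag{1.1}$$
Consider the closed convex sets
$$S_n=\mathrm{EP}(G)\cap\bigcap_{i=1}^nF(T_i),\qquad \mathcal S=\bigcap_{n\ge0}S_n,$$
and suppose that $\mathcal S\neq\emptyset$. Let $f:H\to H$ be a $q$-contraction, that is, a mapping with Lipschitz constant at most $q<1$. The viscosity selection problem [2] asks for the point
$$u^*=P_{\mathcal S}f(u^*).\tag{1.2}$$

One way to approximate $u^*$ is to truncate the family:
$$x_n=P_{S_n}f(x_n).\tag{1.3}$$
Another is to choose weights $\gamma_i>0$ with
$$\gamma:=\sum_{i=1}^\infty\frac{2\gamma_i}{1-\lambda_i}<\infty,\tag{1.4}$$
to set $A=I-T_0+\sum_{i\ge1}\gamma_iA_i$, and to find $u_\alpha\in C$ such that
$$\langle Au_\alpha+\alpha(u_\alpha-f(u_\alpha)),v-u_\alpha\rangle\ge0,\quad\forall v\in C.\tag{1.5}$$
The explicit counterpart of (1.5) is
$$z_{n+1}=P_C\big(z_n-\beta_n[Az_n+\alpha_n(z_n-f(z_n))]\big),\quad z_0\in C.\tag{1.6}$$
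For $f=0$, the last two methods are due to Kim and Buong.

**Theorem 1.1** [3] *Let $f=0$. Under the assumptions above, $u_\alpha\to u^*$ as $\alpha\to0$, and $\|u_\alpha-u_{\alpha'}\|\le|\alpha-\alpha'|\,\|u^*\|/\alpha$. For suitable sequences $\alpha_n,\beta_n\to0$, also $z_n\to u^*$.*

No uniform rate of convergence can be expected in such theorems, and the estimate in Theorem 1.1 is not integrable at $\alpha=0$. One can instead ask how much the approximations move in total. For a family $\{y_t\}$ with a linearly ordered index set and $r\ge1$, define
$$V_r\{y_t\}=\sup_{t_0<\dots<t_J}\Big(\sum_{j<J}\|y_{t_{j+1}}-y_{t_j}\|^r\Big)^{1/r}.$$
A finite value implies strong convergence, and it allows at most $(V_r/\varepsilon)^r$ successive jumps of size $\varepsilon$.

If $f$ is constant, then (1.3) is a sequence of minimization problems, and the Pythagorean inequality gives $V_2\{x_n\}<\infty$. The corresponding argument for regularization paths is classical; see [4] for its quantitative use. For a general contraction no functional is minimized, and the argument is unavailable. Rates of metastability for viscosity methods were obtained by Kohlenbach and Pinto [5], but we know of no sharp variation bound.

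If the series defining $A$ is truncated and (1.4) is dropped, we meet the monotone convergence problem. Its linear theory is due to Kato and Simon in the symmetric case, and to Ouhabaz and to Batty and ter Elst in the sectorial case; see [6–8].

**Theorem 1.2** [7, 8] *Let $\mathfrak a_1,\mathfrak a_2,\dots$ be closed sectorial forms with vertex $0$ and a common semi-angle $\theta<\pi/2$. Then the resolvents at $-1$ associated with $\mathfrak a_1+\dots+\mathfrak a_n$ converge strongly.*

If the constraint sets are increasing subspaces, we obtain Galerkin's method. Here a substitute for the Pythagorean identity is one of the axioms of adaptive finite element theory [9]. Feischl established such a substitute for linear problems.

**Theorem 1.3** [10] *Let $u_k$ be the Galerkin approximations, on nested spaces, of the solution $u$ of a bounded and uniformly inf-sup stable linear problem. There are $c,\delta>0$ such that*
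$$\sum_{k=l}^{l+N-1}\|u_{k+1}-u_k\|^2\le cN^{1-\delta}\|u-u_l\|^2,\quad l\ge0,\ N\ge1.$$

In this linear situation the increments form a basic sequence, so the Gurarii–James theorem [11, 12] also gives an $\ell^r$ estimate for some finite $r$. Both arguments depend on linearity.

We show that these questions are governed by one nonlinear inequality, Theorem 2.2, whose exponent is
$$p=\frac{\pi}{\arccos q}.$$
It bounds $V_p$ for (1.3), for (1.5), and for (1.6) with specified parameters (Theorem 2.4). It also bounds $V_p$ for series of sectorial terms, linear or nonlinear, without (1.4) (Theorem 2.5). No smaller exponent is possible in any of these results (Theorem 2.6). Section 3 finds the best $\delta$ in Theorem 1.3 and extends that theorem to strongly monotone Lipschitz operators without a potential.

## 2 Main results

We fix $q\in(0,1)$ and write
$$p=\frac{\pi}{\arccos q},\qquad s=\frac2p,\qquad\theta=\frac{(1-s)\pi}{2}=\arcsin q,\qquad K^2=\frac{96\,p}{(1-q)\sqrt{1-q^2}}.$$
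For a $q$-contraction $f$, we denote its fixed point by $\bar x$ and put $M=I-f$.

Each variational inequality will be tested with every later solution, and the results will be summed with the weights of a discrete fractional derivative of order $s$. Pairing a monotone nonlinearity with a kernel of this sign pattern is the multiplier idea of Zames and Falb [13]. Fractional powers of accretive operators are sectorial by a theorem of Kato [14]. We need a version of this fact with a remainder term, on an arbitrary grid. The freedom to choose the grid is what gives the critical exponent itself.

**Lemma 2.1** *Let $h_0,\dots,h_{N-1}>0$, $h_N=\infty$, $\tau=\sum_{k<N}h_k$ and $\eta_k=\min\{h_k,h_{k+1}\}$. There are numbers $w_{kl}\ge0$, $0\le k<l\le N$, and $m_k\ge0$, $0\le k<N$, with the following properties.*

(i) *$\sum_{k<l}w_{kl}(a_k-a_l)=\sum_{k<N}m_ka_k$ for all real $a_0,\dots,a_N$ with $a_N=0$.*

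(ii) *$\sum_{k<N}m_k\le\tau^{1-s}/s$ and $w_{k,k+1}\ge\eta_k^{1-s}/4$.*

(iii) *For $v,y\in H^{N+1}$ with $v_N=y_N=0$, the form $\mathcal E(v,y)=\sum_{k<l}w_{kl}\langle v_k-v_l,y_k\rangle$ satisfies*
$$\cos\theta\,[\mathcal E(v,v)+\mathcal E(y,y)]+\sin\theta\,[\mathcal E(v,y)-\mathcal E(y,v)]\ge\frac1{12}\sum_{k<N}\eta_k^{1-s}\|v_{k+1}-v_k\|^2.\tag{2.1}$$

*Proof* All vectors have coordinates $0,\dots,N-1$ and are extended by zero at $N$. Define the matrix $D$ by $(Dx)_k=(x_k-x_{k+1})/h_k$. It is triangular with positive eigenvalues. For $t>0$, put $J_t=t(t+D)^{-1}$, and let
$$W=(1-s)\int_0^\infty t^{s-1}(I-J_t)\,dt.$$
The equation $x=J_tz$ means that
$$x_k=\frac{th_kz_k+x_{k+1}}{1+th_k},\qquad x_N=z_N=0.$$
Backward substitution expresses $x_k$ as a convex combination $\sum_{l=k}^N\nu_{kl}(t)z_l$, with $\nu_{kl}(t)\le(1+th_k)^{-1}$ for $l>k$. Set
$$w_{kl}=(1-s)h_k\int_0^\infty t^{s-1}\nu_{kl}(t)\,dt.$$
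Then
$$h_k(Wz)_k=\sum_{l>k}w_{kl}(z_k-z_l).\tag{2.2}$$

Since $h_k(z_k-x_k)=(x_k-x_{k+1})/t$, we have $\sum_{k<N}h_k(z_k-x_k)=x_0/t$. Integration gives (i), with $m_l=(1-s)\int_0^\infty t^{s-2}\nu_{0l}(t)\,dt$. For $z=(1,\dots,1)$, the same sum is at most $\min\{\tau,1/t\}$. Hence
$$\sum_{l<N}m_l\le(1-s)\int_0^\infty t^{s-1}\min\{\tau,1/t\}\,dt=\frac{\tau^{1-s}}s.$$
Also,
$$w_{k,k+1}=(1-s)\int_0^\infty t^{s-2}\,\frac{th_k}{1+th_k}\,\frac{th_{k+1}}{1+th_{k+1}}\,dt,$$
where the last fraction is $1$ if $k=N-1$. Both fractions are at least $1/2$ for $t\ge1/\eta_k$. This proves (ii).

For (iii), complexify $H$, with the inner product linear in its first argument, and put $[z,z']=\sum_{k<N}h_k\langle z_k,z'_k\rangle$. By (2.2), the left side of (2.1) is $\operatorname{Re}\big(e^{i\theta}[Wz,z]\big)$, where $z=v+iy$. The identity
$$\int_0^\infty t^{s-1}\frac{\zeta}{t+\zeta}\,dt=\frac{\pi}{\sin\pi s}\,\zeta^s,\qquad\zeta\notin(-\infty,0],$$
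applies to $D$ and to $-iD$ by the holomorphic functional calculus. Since $i(-iD)^s=e^{i\theta}D^s$, it gives
$$e^{i\theta}W=(1-s)\int_0^\infty t^{s-1}\big(iI+t(D+it)^{-1}\big)\,dt.$$
Consequently,
$$\operatorname{Re}\big(e^{i\theta}[Wz,z]\big)=(1-s)\int_0^\infty t^s\operatorname{Re}[(D+it)^{-1}z,z]\,dt.\tag{2.3}$$

Fix $t$, and put $x=(D+it)^{-1}z$, $e_k=x_k-x_{k+1}$ for $k<N$, and $e_N=0$. Then
$$\operatorname{Re}[x,z]=\operatorname{Re}[Dx,x]=\frac12\|x_0\|^2+\frac12\sum_{k<N}\|e_k\|^2\ge\frac14\sum_{k<N}\big(\|e_k\|^2+\|e_{k+1}\|^2\big).$$
On the other hand, $z_k-z_{k+1}=(h_k^{-1}+it)e_k-h_{k+1}^{-1}e_{k+1}$. For $t\ge1/\eta_k$, the Cauchy–Schwarz inequality therefore yields
$$\|v_k-v_{k+1}\|^2\le\|z_k-z_{k+1}\|^2\le3t^2\big(\|e_k\|^2+\|e_{k+1}\|^2\big).$$
Insert these bounds in (2.3) and use $(1-s)\int_{1/\eta_k}^\infty t^{s-2}dt=\eta_k^{1-s}$. This gives (2.1). □

The next theorem is the central result of the paper.

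**Theorem 2.2** *Let $f$ be a $q$-contraction of $H$. Suppose that $u_0,\dots,u_N\in H$ and $\ell_0,\dots,\ell_N\in\mathbb R$ satisfy*
$$c_{kl}:=\langle Mu_k,u_l-u_k\rangle+\ell_l-\ell_k\ge0,\qquad0\le k<l\le N.\tag{2.4}$$
*Put $\rho_{kl}=(\|u_l-u_k\|^2+c_{kl})^{1/2}$. Then*
$$\Big(\sum_{k<N}\|u_{k+1}-u_k\|^p\Big)^{1/p}\le\Big(\sum_{k<N}\rho_{k,k+1}^p\Big)^{1/p}\le K\rho_{0N}.\tag{2.5}$$

*Proof* Set
$$v_k=u_k-u_N,\quad g_k=f(u_k)-f(u_N),\quad b_k=v_k-g_k,\quad a_k=\ell_N-\ell_k-\langle Mu_N,v_k\rangle.$$
All four vanish for $k=N$, and
$$c_{kl}=\langle b_k,v_l-v_k\rangle+a_k-a_l.\tag{2.6}$$

We first bound $a_k$, with the convention $c_{kk}=0$. From $c_{kN}\ge0$ we get $a_k\ge\langle b_k,v_k\rangle\ge(1-q)\|v_k\|^2$. From $c_{0k}\ge0$ we then get
$$a_k\le c_{0N}+\langle b_0,v_k\rangle\le c_{0N}+2\|v_0\|\|v_k\|\le c_{0N}+\frac{2\|v_0\|^2}{1-q}+\frac{a_k}2.$$
Thus
$$a_k\le\frac{4\rho_{0N}^2}{1-q}.\tag{2.7}$$

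Next, take any grid $\{h_k\}$ and the weights of Lemma 2.1. Property (i), applied to the numbers $\|v_k\|^2$, gives
$$\mathcal E(v,v)=\frac12\sum_{k<l}w_{kl}\|v_k-v_l\|^2+\frac12\sum_{k<N}m_k\|v_k\|^2.$$
The same formula holds for $g$. Since $f$ is a $q$-contraction, it follows that $\mathcal E(g,g)\le q^2\mathcal E(v,v)$. For
$$y=\frac{q^2v-g}{q\cos\theta},$$
we therefore have
$$\cos^2\theta\;\mathcal E(y,y)\le(1+q^2)\mathcal E(v,v)-\mathcal E(v,g)-\mathcal E(g,v)$$
and
$$\sin\theta\cos\theta\,[\mathcal E(v,y)-\mathcal E(y,v)]=\mathcal E(g,v)-\mathcal E(v,g).$$
As $\cos^2\theta+q^2=1$, the left side of (2.1) is at most $2\mathcal E(v,b)/\cos\theta$. Hence
$$\mathcal E(v,b)\ge\frac{\cos\theta}{24}\sum_{k<N}\eta_k^{1-s}\|u_{k+1}-u_k\|^2.\tag{2.8}$$

Multiplying (2.6) by $w_{kl}$ and summing, we obtain
$$\mathcal E(v,b)+\sum_{k<l}w_{kl}c_{kl}=\sum_{k<N}m_ka_k.$$
By (2.4), we may discard the terms with $l>k+1$. Write $\rho_k=\rho_{k,k+1}$. Then (2.7), (2.8) and Lemma 2.1(ii) give
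$$\frac{\cos\theta}{24}\sum_{k<N}\eta_k^{1-s}\rho_k^2\le\frac{4\rho_{0N}^2}{s(1-q)}\,\tau^{1-s}.\tag{2.9}$$

Finally, let $V=\sum_{k<N}\rho_k^p$ and choose
$$h_k=\rho_{k-1}^p+\rho_k^p+\varepsilon,\qquad\rho_{-1}=0,\quad\varepsilon>0.$$
Then $\eta_k\ge\rho_k^p$ and $\tau\le2V+N\varepsilon$. Since $p(1-s)+2=p$, the sum in (2.9) is at least $V$. Letting $\varepsilon\to0$, we find
$$V^s\le\frac{192\,\rho_{0N}^2}{s(1-q)\cos\theta}=K^2\rho_{0N}^2.$$
This is (2.5). □

For a proper lower semicontinuous convex function $\Phi$ on $H$, there is exactly one $u\in\operatorname{dom}\Phi$ such that
$$\langle Mu,v-u\rangle+\Phi(v)-\Phi(u)\ge0,\quad\forall v\in H.\tag{2.10}$$
It is the fixed point of the contraction $\operatorname{prox}_\Phi\circ f$.

**Theorem 2.3** *Let $f$ be a $q$-contraction, and let $0=\Phi_0\le\Phi_1\le\cdots$ be lower semicontinuous convex functions whose supremum $\Phi$ is proper. Let $u_n$ solve (2.10) for $\Phi_n$. Then $u_n$ converges strongly to the solution for $\Phi$, and*
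$$V_p\{u_n\}^2\le K^2\inf_{y\in H}\big(\|y-\bar x\|^2+\Phi(y)\big).$$

*Proof* Take $y\in\operatorname{dom}\Phi$ and $0=n_0<\dots<n_J$. Attach the number $\Phi_{n_j}(u_{n_j})$ to $u_{n_j}$ and the number $\Phi(y)$ to $y$. Since the functions increase, (2.10) shows that $u_{n_0},\dots,u_{n_J},y$ satisfy (2.4). As $u_0=\bar x$ and $M\bar x=0$, Theorem 2.2 gives the bound. In particular, $u_n$ has a strong limit $u$.

For $m\le n$, we have $\langle Mu_n,y-u_n\rangle+\Phi(y)\ge\Phi_m(u_n)$. Letting $n\to\infty$ and then $m\to\infty$ proves (2.10) for $u$. □

We return to problem (1.2).

**Theorem 2.4** *Let $G$ satisfy Assumption A, let $T_i:C\to H$ be $\lambda_i$-strictly pseudocontractive, and suppose that $\mathcal S\ne\emptyset$. Let $f$ be a $q$-contraction of $H$, and put $R=\operatorname{dist}(\bar x,\mathcal S)$.*

(i) *The sequence (1.3) converges strongly to $u^*$, and $V_p\{x_n\}\le KR$.*

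(ii) *Under (1.4), the path (1.5) converges strongly to $u^*$ as $\alpha\to0$, and $V_p\{u_\alpha:\alpha>0\}\le KR$.*

(iii) *Under (1.4), let $\alpha_n=(n+1)^{-1/3}$ and $\beta_n=\beta=1/(2+\gamma)$. Then the sequence (1.6) converges strongly to $u^*$, and*
$$V_p\{z_n\}\le K'(R+\|z_0-\bar x\|),$$
*where $K'$ depends only on $q$ and $\gamma$.*

*Proof* (i) Apply Theorem 2.3, with $\Phi_{n+1}$ the indicator function of $S_n$.

(ii) All terms of $A$ vanish on $\mathcal S$, so the series converges by (1.1) and (1.4). The same conditions, the firm nonexpansiveness of $I-T_0$ and the Cauchy–Schwarz inequality give
$$\|Ax-Ay\|^2\le(1+\gamma)\langle Ax-Ay,x-y\rangle.\tag{2.11}$$
Thus $A+\alpha M$ is strongly monotone and Lipschitz, and (1.5) has a unique solution. For $y\in\mathcal S$,
$$0\le\langle Au_\alpha,u_\alpha-y\rangle\le\alpha\langle Mu_\alpha,y-u_\alpha\rangle.\tag{2.12}$$
For $\alpha>\alpha'$, adding the two variational inequalities gives
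$$(\alpha-\alpha')\langle Mu_\alpha,u_{\alpha'}-u_\alpha\rangle\ge\alpha'(1-q)\|u_{\alpha'}-u_\alpha\|^2.\tag{2.13}$$

Consider a list that starts with $\bar x$, continues with points $u_\alpha$ in decreasing order of $\alpha$, and ends with $P_{\mathcal S}\bar x$. By (2.12) and (2.13), it satisfies (2.4) with $\ell_k=0$. Theorem 2.2 gives the variation bound, and also $\|u_\alpha-\bar x\|\le KR$.

Let $u$ be the strong limit of the path. By (2.12), $\langle Au,u-y\rangle=0$ and $\langle Mu,y-u\rangle\ge0$ for all $y\in\mathcal S$. Each term of $A$ is inverse strongly monotone, so the first relation forces $u\in\mathcal S$. The second then gives $u=u^*$.

(iii) We have
$$I-\beta(A+\alpha_nM)=(1-\beta\alpha_n)\Big(I-\frac{\beta}{1-\beta\alpha_n}A\Big)+\beta\alpha_nf.$$
Since $\beta/(1-\beta\alpha_n)\le1/(1+\gamma)$, (2.11) shows that this mapping has Lipschitz constant at most $1-b\alpha_n$, where $b=(1-q)\beta$. Its composition with $P_C$ fixes $u_{\alpha_n}$. Put $\Delta_n=\|z_n-u_{\alpha_n}\|$ and $c=KR/(1-q)$. From (2.13) and $\|Mu_\alpha\|\le2KR$,
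$$\Delta_{n+1}\le(1-b\alpha_n)\Delta_n+\frac c{n+1}.$$
For $\epsilon_n=(n+1)^{2/3}\Delta_n$, this implies
$$\epsilon_{n+1}\le\Big(1+\frac1{n+1}\Big)\big[(1-b\alpha_n)\epsilon_n+c\alpha_n\big].$$
Once $(n+1)^{2/3}\ge2/b$, the right side is at most
$$(1-b\alpha_n/2)\epsilon_n+2c\alpha_n\le\max\{\epsilon_n,4c/b\}.$$
Hence, with $K''$ depending only on $q$ and $\gamma$,
$$\Delta_n\le K''(R+\|z_0-\bar x\|)(n+1)^{-2/3}.\tag{2.14}$$
Since $p>2$, we have $V_p\{z_n\}\le KR+2(\sum_n\Delta_n^2)^{1/2}$, and the assertion follows. □

**Remark** The bound in (i) does not depend on the order of the family, so the order may be chosen adaptively. For nonexpansive $T_i$, we have $\|x_n-T_{n+1}x_n\|\le2\|x_{n+1}-x_n\|$. Suppose that at each stage we add any mapping whose residual at the current point exceeds $\varepsilon$. Then an $\varepsilon$-fixed point of the entire infinite family is reached after at most $(2KR/\varepsilon)^p$ additions.

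We now consider series for which (1.4) may fail. For each $i\ge1$, we are given:

- a real Hilbert space $H_i$ and a point $\omega_i\in H_i$;
- a closed linear operator $L_i:D(L_i)\subset H\to H_i$;
- a $q$-contraction $g_i$ of $H_i$ with $g_i(0)=0$;
- a lower semicontinuous convex function $\varphi_i:H\to[0,\infty]$.

Define
$$G_i(u,v)=\langle(I-g_i)(L_iu-\omega_i),L_i(v-u)\rangle+\varphi_i(v)-\varphi_i(u)\tag{2.15}$$
and $E_i(u)=\|L_iu-\omega_i\|^2+\varphi_i(u)$, with $E_i=\infty$ outside $D(L_i)$. For $1\le n\le\infty$, let $C_n$ be the set where $\sum_{i=1}^nE_i$ is finite.

**Theorem 2.5** *Let $f$ be a $q$-contraction, let the $G_i$ have the form (2.15), and suppose that $C_\infty\ne\emptyset$. For each $1\le n\le\infty$, there is a unique $u_n\in C_n$ such that*
$$\langle Mu_n,v-u_n\rangle+\sum_{i=1}^nG_i(u_n,v)\ge0,\quad\forall v\in C_n.\tag{2.16}$$
*Moreover, $u_n\to u_\infty$ strongly, and*
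$$V_p\{u_n\}^2\le K^2\inf_{y\in C_\infty}\Big(\|y-\bar x\|^2+\sum_{i=1}^\infty E_i(y)\Big).$$

*Proof* On $H\oplus H_1\oplus H_2\oplus\cdots$, the mapping $(u,\{\xi_i\})\mapsto(f(u),\{g_i(\xi_i)\})$ is a $q$-contraction with fixed point $(\bar x,0)$. Define $\Phi_n(u,\xi)=\sum_{i\le n}\varphi_i(u)$ if $u\in D(L_i)$ and $\xi_i=L_iu-\omega_i$ for all $i\le n$, and $\Phi_n(u,\xi)=\infty$ otherwise. These functions are convex and lower semicontinuous, and they increase to the proper function $\Phi_\infty$.

In (2.10) for $\Phi_n$, the coordinates $i>n$ are unconstrained. They give $\xi_i=g_i(\xi_i)$, that is, $\xi_i=0$. The remaining coordinates give exactly (2.16). All assertions now follow from Theorem 2.3. □

**Remark** The class (2.15) represents $\kappa(I-T)$, for every weight $\kappa>0$, in the following cases.

- $T$ is a projection, or a proximal mapping with a fixed point. Take for $\varphi$ the corresponding Moreau envelope, minus its minimum, multiplied by $\kappa$.
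- $T$ is a $q$-contraction with fixed point $y$. Take $L=\sqrt\kappa I$, $\omega=\sqrt\kappa y$ and $g(\xi)=\sqrt\kappa\,(T(y+\xi/\sqrt\kappa)-y)$.

In both cases $E_i$ vanishes at the fixed points. Thus, for a consistent family, the bound is independent of all weights.

The class also contains every closed sectorial form with vertex $0$ and semi-angle $\theta$, when a complex space is regarded as a real one. Indeed, such a form equals $\langle(I+Z)Lu,Lv\rangle$, with $L$ closed, $Z^*=-Z$ and $\|Z\|\le\tan\theta$ [6, Theorem VI.3.2]. The operator $g=I-\cos^2\theta\,(I+Z)$ has norm at most $\sin\theta$, and we use it with $L/\cos\theta$. Taking $f\equiv x$ and $y=0$, we see that the resolvents $\mathcal R_n$ in Theorem 1.2 satisfy
$$V_p\{\mathcal R_nx\}\le K\|x\|,\qquad p=\frac{2\pi}{\pi-2\theta}.\tag{2.17}$$

Some restriction on the terms is necessary. In $H=\mathbb C$, let $T_j$ be the rotation through $(-1)^j2^{-j}$, and let $\gamma_j=1/\sin2^{-j}$. Then $\gamma_j(1-T_j)=\tan2^{-j-1}-(-1)^ji$, so the resolvents of the partial sums do not converge.

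**Theorem 2.6** *For every $q\in(0,1)$, the following examples exist in separable Hilbert spaces.*

(i) *For every nonnegative $\{\delta_n\}_{n\ge1}\in\ell^p$, there is an instance of Theorem 2.4(i) with $\|x_{n+1}-x_n\|=\delta_n$ for all $n\ge1$. Here $f$ is linear, and the $T_n$ are projections onto affine subspaces.*

(ii) *There is an instance of Theorem 2.4(ii) and (iii), with a single nonexpansive mapping, such that $V_r\{u_\alpha\}=V_r\{z_n\}=\infty$ for all $r<p$.*

(iii) *For every $r<p$, there is an instance of Theorem 2.5, with $f$ constant and bounded linear terms of semi-angle $\theta$, such that $V_r\{u_n\}=\infty$.*

*Proof* We use a screw line in the sense of von Neumann and Schoenberg [15]. Let $H$ be the complex space $L^2((0,\infty),c\,\xi^{-1-s}d\xi)$, with the real part of its inner product. For $t\ge0$, put $\sigma(t)(\xi)=e^{it\xi}-1$ and
$$\psi(t)=c\int_0^\infty(1-e^{-it\xi})\xi^{-1-s}d\xi=c\,\frac{\Gamma(1-s)}s\,e^{is\pi/2}t^s.$$
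Choose $c>0$ so that $2\operatorname{Re}\psi(t)=t^s$. For $t'\ge t$, the complex inner product of $\sigma(t)$ with $\sigma(t')-\sigma(t)$ is $\psi(t')-\psi(t)-\psi(t'-t)$. This is a real multiple of $e^{is\pi/2}$. Since $\theta+s\pi/2=\pi/2$, we obtain
$$\langle e^{i\theta}\sigma(t),\sigma(t')-\sigma(t)\rangle=0,\qquad\|\sigma(t')-\sigma(t)\|=(t'-t)^{1/p}.\tag{2.18}$$

(i) Let $f(u)=(1-e^{i\theta}\cos\theta)u$, whose norm is $\sin\theta=q$. Put $t_n=\sum_{k<n}\delta_k^p$ for $1\le n\le\infty$. Let $S_n$ be the closed real affine hull of $\{\sigma(t):t\ge t_n\}$. These sets decrease and contain $\sigma(t_\infty)$. Take $C=H$, $G=0$ and $T_n=P_{S_n}$. By (2.18), $x_n=\sigma(t_n)$ and $\|x_{n+1}-x_n\|=\delta_n$.

(ii) Take $\delta_k^p=1/(k\log^2(k+1))$, so that $\{\delta_k\}\notin\ell^r$ for $r<p$. Extend $f$ by zero on the second summand of $H\oplus\mathbb R$, and put $y_k=(\sigma(t_k),1+t_k)$. By (2.18),
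$$\langle My_k,y_l-y_k\rangle\ge\delta_k^p,\qquad k<l\le\infty.$$
Let $B$ bound all $\|My_k\|$ and $\|y_k-y_l\|$. Choose a subsequence $\varepsilon_k=\alpha_{n_k}$ such that
$$4B^2\varepsilon_k\le\delta_k^p,\qquad2B^2\varepsilon_{k+1}\le\varepsilon_k\delta_k^p.$$
Put $\varepsilon_\infty=0$ and $a_k=-\varepsilon_kMy_k$. For $k<l\le\infty$,
$$\langle a_k-a_l,y_k-y_l\rangle\ge\varepsilon_k\delta_k^p-\varepsilon_lB^2\ge2B^2\varepsilon_k^2\ge\tfrac12\|a_k-a_l\|^2.$$
Thus $y_k\mapsto y_k-a_k$ is nonexpansive. By Kirszbraun's theorem, it extends to a nonexpansive mapping $T_1$ of the whole space, and $T_1y_\infty=y_\infty$.

Take $C=H\oplus\mathbb R$, $G=0$, $\gamma_1=1$, and $T_i=I$, $\lambda_i=0$, $\gamma_i=2^{-i}$ for $i\ge2$. Then $u_{\varepsilon_k}=y_k$, so $V_r\{u_\alpha\}=\infty$ for $r<p$. By (2.14), the differences $z_{n_k}-y_k$ are square summable. Hence $V_r\{z_n\}=\infty$ for $2\le r<p$, and therefore for smaller $r$ as well.

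(iii) Choose $\theta'\in(0,\theta)$ with $p'=2\pi/(\pi-2\theta')>r$, and $\Lambda>0$ such that $\zeta=1+\Lambda e^{i\theta}$ has argument $\theta'$. Carry out (i) for $\theta'$ and a sequence in $\ell^{p'}\setminus\ell^r$. Put
$$X_n=S_n-\sigma(t_\infty),\qquad v_n=\sigma(t_n)-\sigma(t_\infty),\qquad x=-\zeta\sigma(t_\infty).$$
Let $B_1=\Lambda e^{i\theta}I$, let $B_n=4^n(I-P_{X_n})$ for $n\ge2$, and put $u_n=(I+B_1+\dots+B_n)^{-1}x$. The vector $v_n$ is annihilated by $B_2,\dots,B_n$. Hence, for $n\ge2$, the difference $w=u_n-v_n$ satisfies
$$(\zeta+B_2+\dots+B_n)w=-\zeta\sigma(t_n)\in X_n^\perp.$$
Pairing with $w$ and writing $w^\perp=w-P_{X_n}w$, we get
$$\|w\|^2+4^n\|w^\perp\|^2\le\|x\|\|w^\perp\|.$$
So $\|u_n-v_n\|\le2^{-n-1}\|x\|$, and $V_r\{u_n\}=\infty$. Complexifying this real example shows that (2.17) is optimal over complex spaces too. □

**Remark** Theorems 2.4(i) and 2.6(i) describe the possible step lengths of (1.3) completely: they are exactly the nonnegative sequences in $\ell^{\pi/\arccos q}$. In particular, square summability can fail for every $q>0$.

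## 3 Application

Theorem 2.2 concerns finite lists, so it also applies to increasing constraint sets, read in reverse order. In this section $0<\mu<L$ and $q=\sqrt{1-\mu^2/L^2}$, so that
$$p=\frac{\pi}{\arcsin(\mu/L)}.$$

**Theorem 3.1** *Let $B:H\to H$ be $\mu$-strongly monotone and $L$-Lipschitz, with zero $u$. Let $X_0\subset X_1\subset\cdots$ be closed subspaces, and let $u_k\in X_k$ satisfy $Bu_k\perp X_k$. Then, for all $l\ge0$ and $N\ge1$,*
$$\sum_{k\ge l}\|u_{k+1}-u_k\|^p\le K^p\|u-u_l\|^p,\tag{3.1}$$
$$\sum_{k=l}^{l+N-1}\|u_{k+1}-u_k\|^2\le K^2N^{1-\frac2\pi\arcsin\frac\mu L}\|u-u_l\|^2.\tag{3.2}$$
*Neither $p$ nor the power of $N$ can be lowered, with a constant depending only on $\mu/L$, even for affine $B$ and finite-dimensional $X_k$.*

*Proof* The mapping $f=I-\mu L^{-2}B$ is a $q$-contraction. For $n>l$, the list $u,u_n,u_{n-1},\dots,u_l$ satisfies (2.4) with equality and with all $\ell_k=0$. Theorem 2.2 gives (3.1), and Hölder's inequality gives (3.2).

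For optimality, use (2.18). Put $Bv=Le^{i\theta}(v+\sigma(1))$, whose modulus of strong monotonicity is $L\cos\theta=\mu$. For $0\le k\le N$, let $u_k=\sigma(1-k/N)-\sigma(1)$, and let $X_k$ be the real span of $u_0,\dots,u_k$. Then $Bu_k\perp X_k$, $u=u_N$ and $\|u-u_0\|=1$, while
$$\sum_{k<N}\|u_{k+1}-u_k\|^r=N^{1-r/p}.\qquad\square$$

For linear problems, monotonicity can be replaced by inf-sup stability. We use Arveson's distance formula [16] in the following form. If $E_0\subset\dots\subset E_N$ is a complete flag in an $N$-dimensional Hilbert space, then every linear operator $U$ satisfies
$$\min\{\|U-Y\|:YE_m\subset E_m\ \forall m\}=\max_m\|(I-P_{E_m})UP_{E_m}\|.\tag{3.3}$$
The real case follows from the complex one by taking real parts of matrices. Part (i) below gives the optimal exponent in the Gurarii–James lower estimate for Hilbert space.

**Theorem 3.2** (i) *Let $d_0,\dots,d_{N-1}\in H$ satisfy $\|\sum_{k<m}a_kd_k\|\le(L/\mu)\|\sum_{k<N}a_kd_k\|$ for all $m\le N$ and all real $a_k$. Then*
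$$\Big(\sum_{k<N}\|d_k\|^p\Big)^{1/p}\le K\Big\|\sum_{k<N}d_k\Big\|.$$

(ii) *Let $\mathfrak a$ be a bilinear form of norm at most $L$ on a product of real Hilbert spaces. Let $X_k$ and $Y_k$ be increasing trial and test spaces of equal finite dimension, on which the inf-sup constants of $\mathfrak a$ are at least $\mu$. If $u_k\in X_k$ and $\mathfrak a(u-u_k,y)=0$ for all $y\in Y_k$, then (3.1) and (3.2) hold.*

*The exponents in both parts are optimal.*

*Proof* (i) After discarding zero vectors, the $d_k$ are linearly independent. Work in their span, and put
$$E_m=\operatorname{span}\{d_k:k<m\},\qquad F_m=\operatorname{span}\{d_k:k\ge m\}.$$
For $x\in E_m$, the hypothesis gives $\operatorname{dist}(x,F_m)\ge(\mu/L)\|x\|$. Hence $\|P_{F_m}P_{E_m}\|\le q$.

Choose an orthogonal operator $U$ with $U(F_m^\perp)=E_m$ for all $m$. Then $(I-P_{E_m})U=UP_{F_m}$. If $Y$ attains the minimum in (3.3), the operator $M=U^{-1}Y$ satisfies $\|I-M\|\le q$ and $ME_m\subset F_m^\perp$. The partial sums $\sum_{k<m}d_k$ therefore satisfy (2.4) with equality and with all $\ell_k=0$. Theorem 2.2 applies.

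(ii) The Galerkin projection $Q_m$ onto $X_m$ has norm at most $L/\mu$. It fixes $u_{k+1}-u_k$ for $k<m$, and it annihilates $u_{k+1}-u_k$ and $u-u_k$ for $k\ge m$. Thus (i) applies to
$$u_{l+1}-u_l,\ \dots,\ u_n-u_{n-1},\ u-u_n,$$
whose sum is $u-u_l$. This gives (3.1), and hence (3.2).

The example in Theorem 3.1 satisfies the hypotheses of (ii), so its increments satisfy those of (i). It proves optimality in both parts. □

Thus the best exponent in Theorem 1.3 is $\delta=\frac2\pi\arcsin(\mu/L)$.

**Remark** In either theorem, suppose that error estimators $\varepsilon_k\ge0$ for the Galerkin approximations satisfy the usual reliability and reduction conditions [9]:
$$\|u-u_k\|\le c\,\varepsilon_k,\qquad\varepsilon_{k+1}\le\kappa\varepsilon_k+c\|u_{k+1}-u_k\|,\qquad0\le\kappa<1.$$
Minkowski's inequality and (3.1) give
$$\Big(\sum_{k\ge l}\varepsilon_k^p\Big)^{1/p}\le\frac{1+c^2K}{1-\kappa}\,\varepsilon_l.$$
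The tails of this series therefore decrease geometrically. Hence such an adaptive method converges $R$-linearly for every strongly monotone Lipschitz operator, with no assumption of symmetry, differentiability or compactness.
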